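\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Mbar}{\overline{\mathcal M}}
\newcommand{\bi}{\mathbf i}

\title{A short proof of optimal localization\\ for general moment changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Xu, Xu, Madrid Padilla and Wang (2026) showed that a two-stage tensor
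procedure locates changes in the moments of a high-dimensional mixing time
series at the minimax rate. We give a short, self-contained proof of this
theorem for the same estimator under the same assumptions. The original
argument imports the Bernstein inequality of Merlev\`ede, Peligrad and Rio.
We prove the case that is needed directly, with blocks of a single length
and no coupling. The estimated projection direction is removed from the
analysis by one weighted Cauchy--Schwarz inequality, after which a scalar
martingale bound finishes the proof. The result takes the form of a
finite-sample tail bound for the localization error. A brief proof of the
matching lower bound is included.
\end{abstract}

\section{Introduction}

A change in the law of a multivariate time series need not show in its mean
or covariance. \citet{Luo} proposed a procedure that monitors all joint
moments up to a fixed order at once. Their main theorem says that it
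locates every change at the minimax rate, even when the observations are
dependent and their dimension grows. Two things make the theorem difficult.
Products of dependent observations must satisfy a sharp deviation bound
despite their heavy tails. In addition, the procedure projects the data on
a direction computed from the same data, and the rate leaves no room for a
union bound over directions. We treat both points by elementary means.

Let $X_1,\ldots,X_n$ take values in $\R^D$, where $D$ may depend on $n$,
and fix an integer $p\geq2$. Every joint moment of $X_t$ of order at most
$p$ is an entry of the symmetric tensor
\[
\mathcal M_t=\E Y_t^{\otimes p},\qquad Y_t=(1,X_t^\top)^\top\in\R^{D+1}.
\]
The change points $\eta_1<\cdots<\eta_K$, with $K\geq1$, are the indices
$t<n$ at which $\mathcal M_t\neq\mathcal M_{t+1}$. With $\eta_0=0$ and
$\eta_{K+1}=n$, write
\[
\Theta_k=\mathcal M_{\eta_k}-\mathcal M_{\eta_k+1},\qquad
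\kappa_k=\norm{\Theta_k}_{\op},\qquad
\kappa_{\min}=\min_{1\leq k\leq K}\kappa_k,\qquad
\Delta_{\min}=\min_{0\leq k\leq K}(\eta_{k+1}-\eta_k).
\]
The conditions on the data are those of \citet{Luo}. They do not include
stationarity.

\begin{assumption}\label{ass:data}
There are constants $\sigma\geq1$, $b_0,b_1>0$ and $\gamma\in[1,\infty]$
for which the following hold.
\begin{enumerate}[label=\textbf{(\Alph*)},leftmargin=*,itemsep=2pt]
\item \textbf{Sub-Gaussian tails.}
$\norm{v^\top X_t}_{L^q}\leq\sigma\sqrt q$ for all $t$, all unit vectors
$v$ and all $q\geq1$.
\item \textbf{$\alpha$-mixing.}
$\alpha_X(\ell)\leq\bar\alpha(\ell)$ for $1\leq\ell<n$, where
$\bar\alpha(\ell)=b_0\exp(-b_1\ell^\gamma)$ if $\gamma<\infty$ and
$\bar\alpha(\ell)=0$ if $\gamma=\infty$.
\end{enumerate}
\end{assumption}

\subsection{Related literature}

The model, the procedure and the rates are due to \citet{Luo}, and we know
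of no proof other than theirs. Their first stage combines the seeded
intervals of \citet{Kovacs} with the selection rule of \citet{Baranowski}.
Their second stage is related to the projection method of \citet{WS} and
the plug-in least squares of \citet{Kaul}, both designed for mean changes.
We keep the outline of their proof: a net argument, one isolating interval
per change, and a reduction of the localization error to a partial-sum
bound.

The deepest input to that proof is Theorem~1 of \citet{MPR}, which rests on
a Cantor-type blocking, dyadic induction, adaptive truncation and coupling.
Our Lemma~\ref{lem:tail} is a special case of known inequalities of this
type, so only its proof is our contribution. That proof applies to
Bernstein's alternating blocks a truncated moment generating function
bound that \citet{Nagaev} and \citet{BMP} use for independent summands. It
then normalizes by conditional expectations, as is usual in martingale
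tail bounds \citep{Freedman}.

The other devices also have precedents. Lemma~\ref{lem:max} is an
inequality of H\'ajek--R\'enyi type, obtained from the martingale
approximation of \citet{Gordin}; see also \citet{McLeish}. The comparison
of quadratic growth with a Lipschitz perturbation in
Lemma~\ref{lem:direction} is standard in optimization
\citep[Section~4.4]{BS}. Lemma~\ref{lem:cs} encloses a localized set in an
ellipsoid, as \citet{Mendelson} does for kernel classes.

\subsection{Contributions}

We prove the main localization theorem of \citet[Theorem~2]{Luo}, the
first-stage guarantee on which it depends (their Theorem~1), and the
matching lower bound (their Theorem~3). Their limiting distributions and
confidence intervals are not treated. The proof is simpler in four places.

\begin{enumerate}[leftmargin=*,itemsep=4pt]
\item \textbf{Concentration from one scale of blocks.}
The theorem of \citet{MPR} is no longer needed. For $p\geq2$, truncating
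whole block sums gives the sharp exponent $p/2+1/\gamma$. Three
applications of Markov's inequality then give the deviation bound.

\item \textbf{One martingale for all partial sums.}
A single Doob martingale replaces the count of index quadruples and the
dyadic chaining in their Lemma~E.8. It serves both stages of the procedure.

\item \textbf{Two deterministic inequalities for the direction.}
Squaring the objective removes the preliminary localization and the sign
alignment from their Lemma~E.7. A weighted Cauchy--Schwarz inequality
replaces the local supremum and the order-by-order tensor expansion in
their Lemma~E.9.

\item \textbf{Counting in place of induction.}
The intervals selected in the first stage are disjoint and each contains a
change. This observation replaces an induction with three invariants.
\end{enumerate}

\subsection{Notation}

\textbf{Intervals and vectors.}
An interval $I=(s,e]$ is a nonempty set $\{s+1,\ldots,e\}$ of indices in
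$\{1,\ldots,n\}$, and $|I|=e-s$. The unit sphere of $\R^{D+1}$ is $\Sph^D$.
On it, $d_\pm(u,v)=\min\{\norm{u-v}_2,\norm{u+v}_2\}\leq\sqrt2$.

\smallskip\noindent
\textbf{Tensors.}
For an order-$p$ tensor $\mathcal A$, put
$\mathcal A[u]=\ip{\mathcal A}{u^{\otimes p}}$, with the entrywise inner
product. Let $\norm{\mathcal A}_{\op}$ be the maximum of
$|\ip{\mathcal A}{u_1\otimes\cdots\otimes u_p}|$ over unit vectors. For
symmetric $\mathcal A$ and $u,v\in\Sph^D$,
\begin{equation}\label{eq:tensor}
\norm{\mathcal A}_{\op}=\max_{w\in\Sph^D}|\mathcal A[w]|,\qquad
|\mathcal A[u]-\mathcal A[v]|\leq p\norm{\mathcal A}_{\op}\norm{u-v}_2 .
\end{equation}
The identity is due to \citet{Banach}. The inequality follows by replacing
$u$ with $v$ one factor at a time.

\smallskip\noindent
\textbf{Temporal dependence.}
For sigma-fields $\mathcal F$ and $\mathcal G$, the coefficient
$\alpha(\mathcal F,\mathcal G)$ is the supremum of
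$|\Pp(A\cap B)-\Pp(A)\Pp(B)|$ over $A\in\mathcal F$ and $B\in\mathcal G$.
For a finite sequence $W$, we set
$\alpha_W(\ell)=\max_s\alpha\{\sigma(W_t:t\leq s),\sigma(W_t:t\geq s+\ell)\}$.

\smallskip\noindent
\textbf{Noise level and constants.}
Put $L=D+\log n$, $\beta=p/2+1/\gamma$ and
\[
\epsilon(m)=\sigma^p\bigl(\sqrt{L/m}+L^\beta/m\bigr),\qquad m>0 .
\]
This function decreases, and $\epsilon(m/c)\leq c\,\epsilon(m)$ for
$c\geq1$. Constants $C$ may change from line to line. They depend only on
$p,\gamma,b_0,b_1$ and, in the refinement stage, on $c_0,r_0$ from
Assumption~\ref{ass:gap}. Constants $C_q$ may also depend on $q$.

\section{Change-point localization}

We recall the two stages of the procedure of \citet{Luo} and state the
guarantee for each, followed by the lower bound.

\subsection{Preliminary seeded detection}\label{sec:prelim}

Let $\Mbar_I=|I|^{-1}\sum_{t\in I}Y_t^{\otimes p}$. Call an integer $t$ a
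\emph{central split} of $I=(s,e]$ if $\min\{t-s,e-t\}\geq|I|/4$, and set
\begin{equation}\label{eq:G}
G_I=\max_{t\text{ central}}\sqrt{\frac{(t-s)(e-t)}{e-s}}\,
\norm{\Mbar_{(s,t]}-\Mbar_{(t,e]}}_{\op}.
\end{equation}
For each power of two $\ell\in[16,n]$, the \emph{seeded} intervals of
length $\ell$ are $(n-\ell,n]$ and all $(j\ell/2,j\ell/2+\ell]\subseteq(0,n]$
with $j$ an integer. Given the tuning parameter $\tau=c_\tau\sigma^p$, a
seeded interval $I$ is \emph{active} if
\[
G_I>\tau\bigl(\sqrt L+L^\beta/\sqrt{|I|}\bigr)
=c_\tau\sqrt{|I|}\,\epsilon(|I|).
\]
The first stage selects a shortest remaining active interval, records its
first maximizing split in \eqref{eq:G}, and discards every active interval
that meets it. This is repeated until none remains. The recorded points,
sorted, are $\widetilde\eta_1<\cdots<\widetilde\eta_{\widetilde K}$.

\begin{theorem}\label{thm:prelim}
Under Assumption~\ref{ass:data}, there is a constant
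$c_*=c_*(p,\gamma,b_0,b_1)$ with the following property. If
$c_\tau\geq c_*$ and $\kappa_{\min}\geq200c_\tau\epsilon(\Delta_{\min})$,
then with probability at least $1-n^{-5}$,
\begin{equation}\label{eq:prelim}
\widetilde K=K\quad\text{and}\quad
\max_{1\leq k\leq K}|\widetilde\eta_k-\eta_k|\leq3\Delta_{\min}/64 .
\end{equation}
\end{theorem}

Assumption~2 of \citet{Luo} implies this signal condition as soon as its
constant $C_{\mathrm I}$ is at least $(400c_\tau)^2$.

\subsection{Local refinement}\label{sec:refine}

Put $\widetilde\eta_0=0$ and $\widetilde\eta_{\widetilde K+1}=n$. The
second stage uses the fitting intervals and window endpoints
\begin{gather*}
A_j=\Bigl(\Bigl\lceil\frac{3\widetilde\eta_j+\widetilde\eta_{j+1}}4\Bigr\rceil-1,\
\Bigl\lfloor\frac{\widetilde\eta_j+3\widetilde\eta_{j+1}}4\Bigr\rfloor\Bigr],
\qquad0\leq j\leq\widetilde K,\\
s_k=\Bigl\lfloor\frac{9\widetilde\eta_{k-1}+\widetilde\eta_k}{10}\Bigr\rfloor,
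\qquad
e_k=\Bigl\lfloor\frac{\widetilde\eta_k+9\widetilde\eta_{k+1}}{10}\Bigr\rfloor,
\qquad1\leq k\leq\widetilde K.
\end{gather*}
Let $\widehat\Theta_k=\Mbar_{A_{k-1}}-\Mbar_{A_k}$, and let
$\widehat\nu_k$ maximize $|\widehat\Theta_k[u]|$ over $u\in\Sph^D$. The
final estimator $\widehat\eta_k$ is the smallest minimizer, over integers
$s_k<t<e_k$, of
\[
\widehat Q_k(t)=
\sum_{i=s_k+1}^{t}\bigl\{(\widehat\nu_k^\top Y_i)^p-\Mbar_{A_{k-1}}[\widehat\nu_k]\bigr\}^2
+\sum_{i=t+1}^{e_k}\bigl\{(\widehat\nu_k^\top Y_i)^p-\Mbar_{A_k}[\widehat\nu_k]\bigr\}^2 .
\]
Let $\nu_k$ maximize $|\Theta_k[u]|$ over $u\in\Sph^D$. The next two
conditions are Assumptions~7 and~3 of \citet{Luo}.

\begin{assumption}\label{ass:gap}
For some constants $c_0,r_0>0$, we have
$\kappa_k-|\Theta_k[u]|\geq c_0\kappa_k\rho^2$ whenever $1\leq k\leq K$,
$u\in\Sph^D$ and $0<\rho\leq\min\{r_0,d_\pm(u,\nu_k)\}$.
\end{assumption}

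\begin{assumption}\label{ass:signal}
Both $\Delta_{\min}\kappa_{\min}^2/(\sigma^{2p}DL)$ and
$\Delta_{\min}\kappa_{\min}/(\sigma^p\sqrt D\,L^\beta)$ tend to infinity
with $n$. Equivalently,
$\sqrt D\,\epsilon(\Delta_{\min})/\kappa_{\min}\to0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:gap} hold and let
$c_\tau\geq c_*$. If
\begin{equation}\label{eq:signal}
\kappa_{\min}\geq200c_\tau\sqrt D\,\epsilon(\Delta_{\min}),
\end{equation}
then for all $q\geq2$ and $M>0$,
\begin{equation}\label{eq:main}
\Pp\Bigl(\widetilde K=K\ \text{ and }\
\max_{1\leq k\leq K}\frac{\kappa_k^2}{\sigma^{2p}}|\widehat\eta_k-\eta_k|<M\Bigr)
\geq1-n^{-5}-C_qKM^{-q/2}.
\end{equation}
In particular, for fixed $K$ and $c_\tau$, Assumption~\ref{ass:signal}
implies
\[
\max_{1\leq k\leq K}\frac{\kappa_k^2}{\sigma^{2p}}|\widehat\eta_k-\eta_k|=O_{\Pp}(1).
\]
\end{theorem}

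\begin{remark}
The last display is Theorem~2 of \citet{Luo}. Their proof also takes $K$
fixed, and it gives the case $q=4$ of \eqref{eq:main} for large $n$.
\end{remark}

\subsection{Minimax lower bound}\label{sec:lower}

Let $\mathcal P(n,D,\Delta,\sigma,\kappa)$ be the set of laws of
independent $X_1,\ldots,X_n$ that satisfy Assumption~\ref{ass:data}(A),
have one change point $\eta\in[\Delta,n-\Delta]$ with jump size $\kappa$,
and are identically distributed on each side of $\eta$. Here $\Delta$ is a
positive integer.

\begin{theorem}\label{thm:lower}
There are $c_2,c_3>0$, depending only on $p$, such that if
$\Delta\leq n/4$, $0<\kappa\leq c_2\sigma^p$ and
$\Delta\kappa^2\geq\sigma^{2p}$, then every estimator $\check\eta$ satisfies
\[
\sup_{P\in\mathcal P(n,D,\Delta,\sigma,\kappa)}\E_P|\check\eta-\eta|
\geq c_3\sigma^{2p}/\kappa^2 .
\]
\end{theorem}

Under Assumption~\ref{ass:signal}, the condition
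$\Delta\kappa^2\geq\sigma^{2p}$ holds for large $n$.

\begin{thebibliography}{99}
\small
\bibitem[Bakhshizadeh et~al.(2023)]{BMP}
M.~Bakhshizadeh, A.~Maleki and V.~H. de~la Pe\~na.
Sharp concentration results for heavy-tailed distributions.
\emph{Information and Inference}, 12, 2023. arXiv:2003.13819.

\bibitem[Banach(1938)]{Banach}
S.~Banach. \"Uber homogene Polynome in $(L^2)$.
\emph{Studia Mathematica}, 7:36--44, 1938.

\bibitem[Baranowski et~al.(2019)]{Baranowski}
R.~Baranowski, Y.~Chen and P.~Fryzlewicz.
Narrowest-over-threshold detection of multiple change points and
change-point-like features.
\emph{Journal of the Royal Statistical Society, Series B}, 81:649--672, 2019.

\bibitem[Bonnans and Shapiro(2000)]{BS}
J.~F. Bonnans and A.~Shapiro.
\emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem[Burkholder(1973)]{Burkholder}
D.~L. Burkholder. Distribution function inequalities for martingales.
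\emph{Annals of Probability}, 1:19--42, 1973.

\bibitem[Davydov(1968)]{Davydov}
Yu.~A. Davydov. Convergence of distributions generated by stationary
stochastic processes.
\emph{Theory of Probability and Its Applications}, 13:691--696, 1968.

\bibitem[Freedman(1975)]{Freedman}
D.~A. Freedman. On tail probabilities for martingales.
\emph{Annals of Probability}, 3:100--118, 1975.

\bibitem[Gordin(1969)]{Gordin}
M.~I. Gordin. The central limit theorem for stationary processes.
\emph{Doklady Akademii Nauk SSSR}, 188:739--741, 1969.

\bibitem[Kaul et~al.(2020)]{Kaul}
A.~Kaul, S.~B. Fotopoulos, V.~K. Jandhyala and A.~Safikhani.
Inference on the change point in high dimensional time series models via
plug in least squares. arXiv:2007.01888, 2020.

\bibitem[Kov\'acs et~al.(2023)]{Kovacs}
S.~Kov\'acs, P.~B\"uhlmann, H.~Li and A.~Munk.
Seeded binary segmentation: a general methodology for fast and optimal
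changepoint detection. \emph{Biometrika}, 110:249--256, 2023.

\bibitem[Luo et~al.(2026)]{Luo}
X.~Luo, C.~Xu, H.~Xu, C.~M. Madrid Padilla and D.~Wang.
Optimal detection of general moment changes: Simultaneous mean and
covariance change detection and beyond. arXiv:2609.36594, 2026.

\bibitem[McLeish(1975)]{McLeish}
D.~L. McLeish. A maximal inequality and dependent strong laws.
\emph{Annals of Probability}, 3:829--839, 1975.

\bibitem[Mendelson(2002)]{Mendelson}
S.~Mendelson. Geometric parameters of kernel machines.
In \emph{Computational Learning Theory (COLT 2002)}, pages 29--43.
Springer, 2002.

\bibitem[Merlev\`ede et~al.(2011)]{MPR}
F.~Merlev\`ede, M.~Peligrad and E.~Rio.
A Bernstein type inequality and moderate deviations for weakly dependent
sequences. \emph{Probability Theory and Related Fields}, 151:435--474, 2011.

\bibitem[Nagaev(1979)]{Nagaev}
S.~V. Nagaev. Large deviations of sums of independent random variables.
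\emph{Annals of Probability}, 7:745--789, 1979.

\bibitem[Vershynin(2018)]{Vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Wang and Samworth(2018)]{WS}
T.~Wang and R.~J. Samworth.
High dimensional change point estimation via sparse projection.
\emph{Journal of the Royal Statistical Society, Series B}, 80:57--83, 2018.
\end{thebibliography}

\appendix

\section{Proof for Section~\ref{sec:prelim}}\label{app:prelim}

Write $\mathcal N_I=\Mbar_I-\E\Mbar_I$. Take
$c_*=\max\{4C_1,(2p)^{p/2}\}$, with $C_1$ from Lemma~\ref{lem:uniform}. By
that lemma, the event
\[
\mathcal E=\bigl\{\norm{\mathcal N_I}_{\op}\leq c_\tau\epsilon(|I|)/4
\text{ for every interval }I\bigr\}
\]
has probability at least $1-n^{-5}$.

\begin{proof}[Proof of Theorem~\ref{thm:prelim}]
We show that \eqref{eq:prelim} holds on $\mathcal E$. The signal condition
and the moment bound \eqref{eq:product} with $q=1$ give
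$200c_\tau\sigma^p/\sqrt{\Delta_{\min}}\leq\kappa_{\min}\leq2c_\tau\sigma^p$.
Thus $\Delta_{\min}\geq10^4$.

\medskip\noindent\textbf{Step 1: Active intervals.}
At a central split of an interval $I$ of length $\ell$, the square root in
\eqref{eq:G} lies in $[\sqrt\ell/4,\sqrt\ell/2]$. The difference of
averages is within $c_\tau\epsilon(\ell/4)/2\leq2c_\tau\epsilon(\ell)$ of
its mean in operator norm. If $I$ contains no change point, this mean is
zero and $G_I\leq c_\tau\sqrt\ell\,\epsilon(\ell)$. So every active
interval contains a change point.

Now let $\ell$ be the power of two in $(\Delta_{\min}/32,\Delta_{\min}/16]$.
Every integer in $[\ell,n-\ell]$ is a central split of a seeded interval of
length $\ell$. Let $I_k$ be such an interval for $\eta_k$; it contains no
other change point. Since
$6c_\tau\epsilon(\ell)\leq192c_\tau\epsilon(\Delta_{\min})<\kappa_k$,
\[
G_{I_k}\geq\tfrac14\sqrt\ell\,\{\kappa_k-2c_\tau\epsilon(\ell)\}
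>c_\tau\sqrt\ell\,\epsilon(\ell),
\]
and $I_k$ is active.

\medskip\noindent\textbf{Step 2: Counting.}
The selected intervals are disjoint and each contains a change point, so
$\widetilde K\leq K$. Let $J$ be the interval whose selection discards
$I_k$. It meets $I_k$, and $|J|\leq\ell$ because $I_k$ was still available.
A change point in $J$ is therefore within $2\ell<\Delta_{\min}$ of
$\eta_k$, so it equals $\eta_k$. The split recorded in $J$ is central, and
hence within $3\ell/4\leq3\Delta_{\min}/64$ of $\eta_k$. The $K$ points
obtained in this way are strictly increasing in $k$, which proves
\eqref{eq:prelim}.
\end{proof}

\section{Proofs for Section~\ref{sec:refine}}

Fix $k$ and drop it from $\eta_k,\Theta_k,\kappa_k,\nu_k$, from their
estimators and from $\widehat Q_k$.

\subsection{The leading jump direction}

\begin{lemma}[Direction error]\label{lem:direction}
If Assumption~\ref{ass:gap} holds and
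$\norm{\widehat\Theta-\Theta}_{\op}\leq\delta\leq\kappa$, then
$d_\pm(\widehat\nu,\nu)\leq C\delta/\kappa$.
\end{lemma}

\begin{proof}
Put $d=d_\pm(\widehat\nu,\nu)$, and suppose $d>0$. Taking
$\rho=\min\{r_0,d\}$ in Assumption~\ref{ass:gap} gives
$\kappa-|\Theta[\widehat\nu]|\geq c_1\kappa d^2$, where
$c_1=c_0\min\{1,r_0^2/2\}$. The function
\[
g(u)=\widehat\Theta[u]^2-\Theta[u]^2
=(\widehat\Theta-\Theta)[u]\cdot(\widehat\Theta+\Theta)[u]
\]
is even. The two tensors on the right have norms at most $\delta$ and
$3\kappa$, so $g$ is $6p\delta\kappa$-Lipschitz on $\Sph^D$ by
\eqref{eq:tensor}. Since $\Theta[\nu]^2=\kappa^2$ and
$\widehat\Theta[\widehat\nu]^2\geq\widehat\Theta[\nu]^2$,
\[
c_1\kappa^2d^2\leq\Theta[\nu]^2-\Theta[\widehat\nu]^2
\leq g(\widehat\nu)-g(\nu)\leq6p\delta\kappa d.\qedhere
\]
\end{proof}

Extend $u_0=\nu$ to a deterministic orthonormal basis $u_0,\ldots,u_D$.
Give these vectors the weights $\pi_0=1/2$ and
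$\pi_1=\cdots=\pi_D=1/(2D)$. For $\bi\in\{0,\ldots,D\}^p$, put
$u_\bi=u_{i_1}\otimes\cdots\otimes u_{i_p}$ and
$\pi_\bi=\pi_{i_1}\cdots\pi_{i_p}$, so that $\sum_\bi\pi_\bi=1$.

\begin{lemma}[Weighted Cauchy--Schwarz inequality]\label{lem:cs}
For every order-$p$ tensor $\mathcal A$, every $v\in\Sph^D$ and every
$q\geq2$,
\[
|\mathcal A[v]|^q\leq\{2+2D\,d_\pm(v,\nu)^2\}^{pq/2}
\sum_\bi\pi_\bi|\ip{\mathcal A}{u_\bi}|^q .
\]
\end{lemma}

\begin{proof}
Write $v=\sum_iv_iu_i$. Then
$\mathcal A[v]=\sum_\bi v_{i_1}\cdots v_{i_p}\ip{\mathcal A}{u_\bi}$, and so
\[
\mathcal A[v]^2\leq\Bigl(\sum_{i=0}^D\frac{v_i^2}{\pi_i}\Bigr)^p
\sum_\bi\pi_\bi\ip{\mathcal A}{u_\bi}^2 .
\]
Here $v_0^2\leq1$ and $\sum_{i\geq1}v_i^2\leq d_\pm(v,\nu)^2$. Raise both
sides to the power $q/2$ and apply Jensen's inequality.
\end{proof}

\subsection{Proof of the refinement guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
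Steps 1 and 2 take place on $\mathcal E$. Since $D\geq1$,
Appendix~\ref{app:prelim} gives \eqref{eq:prelim} and
$\Delta_{\min}\geq10^4$ there.

\medskip\noindent\textbf{Step 1: The fitted quantities.}
The endpoints of $A_j$ are within $3\Delta_{\min}/64+1\leq\Delta_{\min}/16$
of the points $1/4$ and $3/4$ of the way from $\eta_j$ to $\eta_{j+1}$.
Hence $A_j\subseteq(\eta_j,\eta_{j+1}]$ and $|A_j|\geq\Delta_{\min}/4$. The
same comparison with the fractions $1/10$ and $9/10$ gives
$\eta_{k-1}<s_k<\eta<e_k<\eta_{k+1}$. Put $\zeta=\kappa/(200\sqrt D)$. By
\eqref{eq:signal},
\[
\max_j\norm{\Mbar_{A_j}-\mathcal M_{\eta_j+1}}_{\op}
\leq c_\tau\epsilon(\Delta_{\min})\leq\zeta,
\qquad\text{so}\qquad
\norm{\widehat\Theta-\Theta}_{\op}\leq2\zeta .
\]
Lemma~\ref{lem:direction} now gives $D\,d_\pm(\widehat\nu,\nu)^2\leq C$.
Moreover, the fitted levels $\mu_L=\Mbar_{A_{k-1}}[\widehat\nu]$ and
$\mu_R=\Mbar_{A_k}[\widehat\nu]$ satisfy
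$|\mu_L-\mu_R|=\norm{\widehat\Theta}_{\op}\geq\kappa-2\zeta$.

\medskip\noindent\textbf{Step 2: An error forces a large noise average.}
Suppose $\widehat\eta>\eta$, and put $I=(\eta,\widehat\eta]$ and
$z=\Mbar_I[\widehat\nu]$. Then
\[
0\geq\widehat Q(\widehat\eta)-\widehat Q(\eta)
=|I|\,\{(z-\mu_L)^2-(z-\mu_R)^2\}.
\]
So $z$ is at least as close to $\mu_L$ as to $\mu_R$, which forces
$|z-\mu_R|\geq\kappa/2-\zeta$. On $I$ the moment tensor equals
$\mathcal M_{\eta+1}$, and
$|\mu_R-\mathcal M_{\eta+1}[\widehat\nu]|\leq\zeta$. Therefore
$|\mathcal N_I[\widehat\nu]|\geq\kappa/2-2\zeta\geq\kappa/4$. If
$\widehat\eta<\eta$, exchanging $L$ and $R$ gives the same bound for
$I=(\widehat\eta,\eta]$. In both cases, Lemma~\ref{lem:cs} and Step~1 yield
\begin{equation}\label{eq:forced}
\kappa^q\leq C_q\sum_\bi\pi_\bi|\ip{\mathcal N_I}{u_\bi}|^q .
\end{equation}
All directions on the right are deterministic.

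\medskip\noindent\textbf{Step 3: Markov's inequality.}
Let $m=M\sigma^{2p}/\kappa^2$, and let $\mathcal J$ consist of the
intervals $(\eta,\eta+r]$ and $(\eta-r,\eta]$ with $r\geq m$. For each
$\bi$, apply Lemma~\ref{lem:max} to the sequence \eqref{eq:V}, read forward
from $\eta+1$ and backward from $\eta$. This gives
\[
\E\max_{I\in\mathcal J}|\ip{\mathcal N_I}{u_\bi}|^q
\leq C_q\sigma^{pq}m^{-q/2}=C_q\kappa^qM^{-q/2}.
\]
The weights $\pi_\bi$ sum to one, so \eqref{eq:forced} and Markov's
inequality give
\[
\Pp\bigl(\mathcal E\cap\{|\widehat\eta-\eta|\geq m\}\bigr)\leq C_qM^{-q/2}.
\]
Summing over $k$ and adding $\Pp(\mathcal E^c)$ proves \eqref{eq:main}.
Under Assumption~\ref{ass:signal}, condition \eqref{eq:signal} holds for
all large $n$, and the $O_{\Pp}(1)$ statement follows.
\end{proof}

\section{Proof for Section~\ref{sec:lower}}

We use the two-point argument and the binomial weights of \citet{Luo},
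with point masses in place of their Gaussian components.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a_p=(2p)^p/(2\cdot p!)\geq1$, $c_2=1/(4a_p)$ and
$\theta=a_p\kappa/\sigma^p\leq1/4$. Let $F_\pm$ put mass
$2^{-p}\binom pj\{1\pm(-1)^{p-j}\theta\}$ at $(\sigma j/p,0,\ldots,0)$, for
$0\leq j\leq p$. The finite difference $\sum_j(-1)^{p-j}\binom pjj^r$
equals $0$ for $0\leq r<p$ and $p!$ for $r=p$. Hence $F_\pm$ are
probability laws on the ball of radius $\sigma$. Their moment tensors
differ in a single entry, by $2\theta\,p!\,\sigma^p/(2p)^p=\kappa$. Also
\[
\operatorname{KL}(F_-,F_+)\leq\chi^2(F_-,F_+)
\leq4\theta^2/(1-\theta)\leq8\theta^2 .
\]
The integer $h=\lfloor(4\theta)^{-2}\rfloor$ satisfies
$1/(32\theta^2)\leq h\leq\Delta$. Let $P_0$ and $P_1$ switch from $F_+$ to
$F_-$ after times $\Delta$ and $\Delta+h$, respectively. Both belong to the
class, and $\operatorname{KL}(P_0,P_1)\leq8h\theta^2\leq1/2$. By Pinsker's
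inequality their total variation distance is at most $1/2$. Therefore
\[
\E_{P_0}|\check\eta-\Delta|+\E_{P_1}|\check\eta-\Delta-h|
\geq h\int\min\{dP_0,dP_1\}\geq\frac h2\geq\frac1{64\theta^2},
\]
and the theorem holds with $c_3=1/(128a_p^2)$.
\end{proof}

\section{Auxiliary results}

This appendix uses nothing from the preceding ones. It relies on two
classical inequalities. First, for a sigma-field $\mathcal F$, a real
random variable $U$ and $q\geq1$,
\begin{equation}\label{eq:davydov}
\norm{\E(U\mid\mathcal F)-\E U}_{L^q}
\leq C\,\alpha\{\mathcal F,\sigma(U)\}^{1/(2q)}\norm U_{L^{2q}},
\end{equation}
with an absolute constant $C$. This is the dual form of the covariance
inequality of \citet{Davydov}; see \citet{McLeish}. Second, for martingale
differences $d_1,\ldots,d_N$ and $q\geq2$, the square function inequality
\citep{Burkholder} and Minkowski's inequality give
\begin{equation}\label{eq:burkholder}
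\Bigl\|\max_{r\leq N}|d_1+\cdots+d_r|\Bigr\|_{L^q}
\leq C_q\Bigl(\sum_{t=1}^N\norm{d_t}_{L^q}^2\Bigr)^{1/2}.
\end{equation}

\subsection{Maximal and deviation bounds for scalar sums}

Put $a=p/2\geq1$. Call a real sequence $V_1,\ldots,V_N$ \emph{standard} if
it is centered, $\alpha_V\leq\bar\alpha$, and $\norm{V_t}_{L^q}\leq q^a$
for all $t$ and all $q\geq1$. Any consecutive stretch of a standard
sequence, read in either direction, is standard. Write
$S_r=V_1+\cdots+V_r$. A maximum over the empty set is zero.

\begin{lemma}[Maximal bounds]\label{lem:max}
For a standard sequence, $q\geq2$ and $m>0$,
\[
\Bigl\|\max_{r\leq N}|S_r|\Bigr\|_{L^q}\leq C_q\sqrt N,\qquad
\Bigl\|\max_{m\leq r\leq N}\frac{|S_r|}r\Bigr\|_{L^q}\leq\frac{C_q}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_r=\sigma(V_1,\ldots,V_r)$ and
$R_r=\sum_{t>r}\E(V_t\mid\mathcal F_r)$ for $0\leq r\leq N$. By
\eqref{eq:davydov},
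\[
\norm{R_r}_{L^q}\leq C(2q)^a\sum_{\ell\geq1}\bar\alpha(\ell)^{1/(2q)}\leq C_q,
\qquad\text{so}\qquad
\Bigl\|\max_r|R_r|\Bigr\|_{L^q}\leq C_qN^{1/q}.
\]
The martingale $S_r+R_r=\E(S_N\mid\mathcal F_r)$ starts at zero, and its
increments $V_r+R_r-R_{r-1}$ have $L^q$ norm at most $C_q$. Thus
\eqref{eq:burkholder} gives the first bound. For the second, apply the
first to each range $2^jm\leq r<2^{j+1}m$, $j\geq0$. That range contributes
at most $C_q\sqrt{2^{j+1}m}/(2^jm)$, and these terms sum to at most
$C_q/\sqrt m$.
\end{proof}

\begin{lemma}[Deviation bound]\label{lem:tail}
For a standard sequence and $x\geq\max\{1,\log N\}$,
\[
\Pp\bigl\{|S_N|>C(\sqrt{Nx}+x^\beta)\bigr\}\leq Ce^{-x}.
\]
\end{lemma}

\begin{proof}
Choose an integer $1\leq\ell\leq Cx^{1/\gamma}$ with
$\bar\alpha(\ell)\leq b_0e^{-4x}$. Cut $\{1,\ldots,N\}$ into consecutive
blocks of length $\ell$, the last possibly shorter. We bound the upper tail
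of the sum over the odd-numbered blocks. The same argument applies to the
even-numbered blocks and to $-V$.

Let $B_1,B_2,\ldots$ be the sums over the odd-numbered blocks, and let
$n_1,n_2,\ldots$ be their lengths. There are at most $N\leq e^x$ of them.
Set
\[
\lambda=\min\Bigl\{\sqrt{\frac xN},\ \frac1{(4e)^a\,\ell\,x^{a-1}}\Bigr\},
\qquad W_j=\min\{\lambda|B_j|,x\},
\qquad F_j=\exp(\min\{\lambda B_j,x\}).
\]

\noindent\textbf{Step 1: One block.}
Since $a\geq1$,
\[
W_j\leq(\lambda|B_j|)^{1/a}x^{1-1/a}\leq\frac{(|B_j|/\ell)^{1/a}}{4e}.
\]
For every integer $r\geq1$, the triangle inequality gives
$\norm{B_j/\ell}_{L^r}\leq r^a$. By Jensen's inequality,
$\E W_j^r\leq\{r/(4e)\}^r\leq4^{-r}r!$, and hence $\E e^{2W_j}\leq2$.

Taylor's bound $e^y\leq1+y+\frac12y^2e^{\max\{y,0\}}$ gives
$F_j\leq1+\lambda B_j+\frac12\lambda^2B_j^2e^{W_j}$. Taking expectations
and using Cauchy--Schwarz and Lemma~\ref{lem:max}, we obtain
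\[
\E F_j-1\leq\lambda^2\norm{B_j}_{L^4}^2\leq C\lambda^2n_j,
\qquad\text{so}\qquad
\sum_j(\E F_j-1)\leq C\lambda^2N\leq Cx .
\]

\noindent\textbf{Step 2: All blocks.}
Let $H_j=\E(F_j\mid B_1,\ldots,B_{j-1})>0$. Successive conditioning shows
that $\prod_j(F_j/H_j)$ has mean one. The blocks are more than $\ell$ apart
and $\E F_j^2\leq\E e^{2W_j}\leq2$, so \eqref{eq:davydov} with $q=1$ gives
$\E|H_j-\E F_j|\leq Ce^{-2x}$. There are at most $e^x$ blocks. By Markov's
inequality, each of the three statements
\[
\prod_j\frac{F_j}{H_j}\leq e^x,\qquad
\sum_j|H_j-\E F_j|\leq1,\qquad
\sum_je^{2W_j}<e^{2x}
\]
therefore fails with probability at most $Ce^{-x}$. Suppose all three hold.
The third says that every $W_j<x$, so $\log F_j=\lambda B_j$. The first two
and Step~1 then give
\[
\lambda\sum_jB_j\leq x+\sum_j\log H_j\leq x+\sum_j(H_j-1)\leq x+1+Cx .
\]
Finally, $x/\lambda\leq\sqrt{Nx}+(4e)^a\ell x^a\leq\sqrt{Nx}+Cx^\beta$.
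\end{proof}

\subsection{Uniform empirical-moment bound}

Under Assumption~\ref{ass:data}, a unit vector $v=(c,w^\top)^\top$ satisfies
$\norm{v^\top Y_t}_{L^q}\leq|c|+\sigma\sqrt q\,\norm w_2\leq\sigma\sqrt{2q}$.
For $v_1,\ldots,v_p\in\Sph^D$, H\"older's inequality then gives
\begin{equation}\label{eq:product}
\Bigl\|\prod_{i=1}^pv_i^\top Y_t\Bigr\|_{L^q}\leq(2pq)^{p/2}\sigma^p,
\qquad q\geq1.
\end{equation}
Applying a function to each $X_t$ does not increase the mixing
coefficients. Hence, for deterministic $v_1,\ldots,v_p\in\Sph^D$, the
sequence
\begin{equation}\label{eq:V}
V_t=\frac{\ip{Y_t^{\otimes p}-\mathcal M_t}{v_1\otimes\cdots\otimes v_p}}
{2(2p)^{p/2}\sigma^p},\qquad1\leq t\leq n,
\end{equation}
is standard.

\begin{lemma}[Uniform bound]\label{lem:uniform}
Under Assumption~\ref{ass:data}, there is $C_1=C_1(p,\gamma,b_0,b_1)$ such
that, with probability at least $1-n^{-5}$,
$\norm{\Mbar_I-\E\Mbar_I}_{\op}\leq C_1\epsilon(|I|)$ for every interval
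$I$.
\end{lemma}

\begin{proof}
Take a $1/(2p)$-net $\mathcal V$ of $\Sph^D$ with at most $(1+4p)^{D+1}$
points \citep[Corollary~4.2.13]{Vershynin}. By \eqref{eq:tensor}, every
symmetric $\mathcal A$ satisfies
$\norm{\mathcal A}_{\op}\leq2\max_{v\in\mathcal V}|\mathcal A[v]|$. For
each interval $I$ and each $v\in\mathcal V$, apply Lemma~\ref{lem:tail} to
\eqref{eq:V} on $I$, with $v_1=\cdots=v_p=v$ and $x=C'L$. For a large
enough constant $C'$, the total failure probability is at most
$Cn^2(1+4p)^{D+1}e^{-C'L}\leq n^{-5}$. Dividing the resulting bounds by
$|I|$ gives the claim.
\end{proof}

\end{document}
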